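# Finite length and sharp rates of fixed-point and coordinate descent algorithms for regularized kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-point and coordinate descent algorithms of Dinuzzo (2010) for kernel methods with an additively separable convex loss. No smoothness, growth or Kurdyka–Łojasiewicz condition is imposed, and the kernel matrix may be singular. We show that essentially cyclic coordinate descent has a trajectory of finite length, so that the whole sequence of coefficients converges. For both algorithms, the current predictor approaches the optimal one at rate $o(1/k)$ in the norm of the reproducing kernel Hilbert space, whereas the available general estimates have exponent $1/2$. The corresponding $O(1/k)$ bounds have constants that do not depend on the loss. The rate is sharp: the error is dominated by a non-increasing summable sequence, and every such sequence is attained by coordinate descent. We also treat arbitrary and random orders of the coordinates.

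## 1. Introduction

Many supervised learning methods compute the minimizer $g^*$ of

$$
f\big(g(x_1),\dots,g(x_\ell)\big)+\tfrac12\|g\|_{\mathcal H}^2
$$

over a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$, where $f:\mathbb R^\ell\to\mathbb R_+$ is finite and convex. The minimizer has the form $g_c=\sum_i c_iK_{x_i}$. Dinuzzo [1] analyzed a fixed-point method and a coordinate descent method for computing $c$. Theorems 2 and 4 of that paper state that the iterates $c^k$ are bounded, that their cluster points are optimal, and that the objective values converge.

Both algorithms are descent methods for a dual problem. Later work shows that the dual error is $O(1/k)$ [2, 3], and $o(1/k)$ for the fixed-point method [4]. For the predictors $g^k:=g_{c^k}$, this gives $\|g^k-g^*\|_{\mathcal H}=O(k^{-1/2})$ and $o(k^{-1/2})$, respectively. To our knowledge, these are the best rates known for general convex losses, and convergence of the whole cyclic coordinate descent sequence is known only under further hypotheses.

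We double the exponent and remove those hypotheses. We start from an error bound that holds for all separable losses with the same constant. We then apply it to the two algorithms; the main result is Theorem 3. Finally, we show that the rates cannot be improved. Proofs are in the appendix.

## 2. Solution characterization

Let $\mathbf K=(k_{ij})\neq0$ be the kernel matrix, and put $\|c\|_{\mathbf K}:=(c^T\mathbf Kc)^{1/2}=\|g_c\|_{\mathcal H}$. The primal and dual functionals are

$$
F(c)=f(\mathbf Kc)+\tfrac12\|c\|_{\mathbf K}^2,\qquad D(c)=f^*(-c)+\tfrac12\|c\|_{\mathbf K}^2,
$$

where $f^*$ is the convex conjugate. Since $f^*(p)\ge\|p\|_2-\max_{\|z\|_2\le1}f(z)$, the level sets of $D$ are compact. Hence

$$
\Gamma:=\arg\min D=\{c:\ -c\in\partial f(\mathbf Kc)\}
$$

is non-empty and compact. Every $c\in\Gamma$ minimizes $F$ and satisfies $g_c=g^*$ and $F(c)+D(c)=0$. With $J_\alpha:=(\mathbf I+\alpha(\partial f)^{-1})^{-1}$, the set $\Gamma$ consists of the solutions of the equation $c=-J_\alpha(\alpha\mathbf Kc-c)$ of [1]. For an initial point $c^0$, we write $d_0$ for its Euclidean distance from $\Gamma$.

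We call $f$ *separable* if $f(z)=\sum_i f_i(z_i)$. Our estimates involve the following quantity.

**Definition 1.** Let
$$
\chi:=\max_B\ \lambda_{\min}(\mathbf K_{BB})^{-1/2},
$$
where the maximum is over the non-singular principal submatrices $\mathbf K_{BB}$ of $\mathbf K$.

This is a constant of the type introduced by Hoffman [5]. Such constants underlie the error bounds for polyhedral problems in [6, 7]. If the error is measured on the predictor, separability can take the place of polyhedrality.

**Theorem 1.** *Let $f$ be separable. If $-c\in\partial f(\mathbf Kc-r)$, then*
$$
\|g_c-g^*\|_{\mathcal H}\le\chi\|r\|_2 .
$$
*For every $\mathbf K$, no smaller constant is valid for all separable $f$.*

## 3. Fixed-point algorithms

The fixed-point method of [1] is

$$
c^{k+1}=-J_\alpha(\alpha\mathbf Kc^k-c^k),\qquad 0<\alpha<2/\|\mathbf K\|_2. \tag{1}
$$

It is the proximal gradient method for $D$ with step $\alpha$.

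### 3.1 Convergence

The sequence (1) is known to converge to a point of $\Gamma$ [8], and to have finite length when $\alpha<1/\|\mathbf K\|_2$ [9]. Kim and Fessler [10] used the $O(1/k)$ decay of the steps to bound the duality gap by $O(1/k)$. Beck and Teboulle [2] obtained the rate $O(1/k)$ for the predictor by adding acceleration. For separable losses, the plain iteration already has that rate.

**Theorem 2.** *Let $f$ be separable, and let $c^k$ be generated by (1). Then*
$$
\|g^k-g^*\|_{\mathcal H}\le\frac{9\chi\,d_0}{\alpha(2-\alpha\|\mathbf K\|_2)\,k},\qquad k\ge1.
$$
*Moreover, $\sum_k\|c^{k+1}-c^k\|_2$ and $\sum_k\sup_{j\ge k}\|g^j-g^*\|_{\mathcal H}$ are finite. In particular, $\|g^k-g^*\|_{\mathcal H}=o(1/k)$.*

## 4. Coordinate-wise iterative algorithms

In this section $f$ is separable and $k_{ii}>0$. We normalize so that $k_{ii}=1$, by replacing $K_{x_i}$, $c_i$ and $f_i(z)$ with $K_{x_i}/\sqrt{k_{ii}}$, $\sqrt{k_{ii}}\,c_i$ and $f_i(\sqrt{k_{ii}}\,z)$. This changes neither the predictors nor the objective values produced by the algorithm below. The quantities $\chi\ge1$ and $d_0$ refer to the normalized problem.

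### 4.1 Coordinate descent methods

At iteration $k$, Algorithms 1 and 2 of [1] pick an index $i$ and change only $c_i$, to the unique value for which

$$
-c_i^{k+1}\in\partial f_i\big((\mathbf Kc^{k+1})_i\big). \tag{2}
$$

This is an exact line search for $D$. The proof in [1] treats it as a line search for $F$, but $F$ can increase. For instance, if $\mathbf K$ is the $2\times2$ matrix of ones, $f_1(z)=(z-1)^2/2$, $f_2(z)=5z^2$ and $c^0=0$, updating $c_1$ raises $F$ from $1/2$ to $3/2$. We therefore make no use of that proof.

**Essentially cyclic rule.** Every index is picked at least once in any $T$ consecutive iterations.

Under this rule, optimality of cluster points follows by applying Tseng's theorem [11] to $D$. Convergence of the sequence is more delicate, since exact coordinate descent can fail to converge even for a smooth coercive convex function [12]. The usual proof of finite length assumes the Kurdyka–Łojasiewicz inequality [13], which a convex function need not satisfy [14].

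When the dual is a box-constrained quadratic, as for support vector machines, cyclic coordinate descent converges linearly [6, 7]. Even then, the contraction factor can be arbitrarily close to one for a fixed normalized kernel matrix [15]. The next result has exactly the hypotheses of [1, Theorem 4], and its constant is the same for all losses.

**Theorem 3.** *Let $c^k$ be generated by (2) from any $c^0$, under an essentially cyclic rule. Then $c^k$ converges to a point of $\Gamma$, and*

$$
\sum_{k\ge0}\|c^{k+1}-c^k\|_2+\sum_{k\ge0}\ \sup_{j\ge k}\|g^j-g^*\|_{\mathcal H}\le C\,d_0, \tag{3}
$$

*where $C$ depends only on $\ell$, $\chi$ and $T$. In particular,*
$$
\|g^k-g^*\|_{\mathcal H}\le \frac{Cd_0}{k+1}.
$$
*Moreover, $\|g^k-g^*\|_{\mathcal H}$, $F(c^k)-\min F$ and the duality gap $F(c^k)+D(c^k)$ are all $o(1/k)$.*

### 4.2 Arbitrary and random orders

Suppose now only that every index is picked infinitely often. Let $t_0=0$, and let $t_{m+1}$ be the least integer such that all indices are picked during the iterations $t_m\le k<t_{m+1}$. These iterations form the $m$-th *macro-iteration*. Put $T:=\sup_m(t_{m+1}-t_m)\le\infty$.

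Unrestricted orders have been studied for dual methods with linear constraints [16, 17]. For unrestricted projections onto subspaces and polyhedral cones in finite dimension, finite length is proved in [18, 19]. The following theorem covers all convex losses.

**Theorem 4.** *Let $c^k$ be generated by (2), with every index picked infinitely often. Then $c^k$ is bounded, its cluster points belong to $\Gamma$, $g^k\to g^*$, and $F(c^k)\to\min F$. Moreover,*

$$
\sum_{m\ge1}\ \max_{t_m\le k\le t_{m+1}}\|g^k-g^*\|_{\mathcal H}\le 8\ell\chi^2M^2\big(3\sqrt\Delta+2\ell\rho\big). \tag{4}
$$

*Here $M:=\min\{\sqrt T,(2+2\chi\sqrt\ell)^\ell\}$, $\Delta:=D(c^{t_1})-\min D<\infty$, and $\rho$ is the diameter of $\{D\le D(c^{t_1})\}$ in the maximum norm.*

Our constant in (3) is exponential in $\ell$ and $T$. By (4), the average of $g^{t_1},\dots,g^{t_N}$ has error $O(1/N)$ with a constant that is polynomial in $\ell$, $\chi$ and $T$.

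With random indices, (2) is stochastic dual coordinate ascent. For Lipschitz losses, the analysis of [20] gives an expected predictor error $O(k^{-1/2})$.

**Corollary 1.** *Let the indices be drawn independently from a fixed distribution with full support. Then, almost surely, $\sum_k\|c^{k+1}-c^k\|_2<\infty$ and $\|g^k-g^*\|_{\mathcal H}=O\big((\log k)^{4\ell+2}/k\big)$.*

## 5. A sharpness theorem

Theorems 2 and 3 bound the error by a non-increasing summable sequence. No faster decay can be guaranteed, even with two examples.

**Theorem 5.** *Let $\mathbf K$ be the $2\times2$ matrix of ones, and let $e_1\ge e_2\ge\dots>0$ be summable.*

1. *There are a separable Lipschitz $f$ and a point $c^0$ with $d_0=\sum_m e_m$ such that cyclic coordinate descent satisfies*
$$
\|g^{2m}-g^*\|_{\mathcal H}=e_m,\qquad F(c^{2m})-\min F\ge d_0e_m,\qquad m\ge1.
$$
2. *If also $e_{m+1}>e_m/2$ for all $m$, the same holds for the $m$-th iterate of (1) with $\alpha=1/2$.*

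The extra condition in part 2 is harmless, since $\max_{j\le m}(2/3)^{m-j}e_j$ satisfies all the hypotheses and dominates $e_m$. Two examples show why the general theory stops at the exponent $1/2$.

**Separability is needed.** Let $\mathbf K=\operatorname{diag}(1,0)$, $\nu\ge2$, $\Omega=\{(x,y):|y|^\nu\le x\le1\}$ and $f(z)=\max_{c\in\Omega}(-c^Tz)$. Then $\Gamma=\{0\}$. For $\alpha=1$, iteration (1) maps $(x,y)$ to the projection of $(0,y)$ onto $\Omega$. This is a standard example of slow alternating projections; see [21].

From $c^0=(0,1)$ we get $c^k=(y_k^\nu,y_k)$ for $k\ge1$, where $y_{k-1}=y_k+\nu y_k^{2\nu-1}$. Thus $y_k\to0$ and $y_k^{2-2\nu}-y_{k-1}^{2-2\nu}\to\nu(2\nu-2)$. The error $y_k^\nu$ has exact order $k^{-\nu/(2\nu-2)}$, and this exponent tends to $1/2$ as $\nu\to\infty$.

**The constant must depend on the kernel matrix.** Let $k_{11}=k_{22}=1$, $k_{12}=\theta\in(0,1)$, $f(z)=|z_1|+|z_2|$ and $c^0=(0,1)$. Then $d_0=1$, and cyclic coordinate descent has error $\theta^{k-1}\sqrt{1-\theta^2}$ for $k\ge1$. For $\theta^2=1-1/k$, this is of order $k^{-1/2}$.

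## 6. Conclusions

For a fixed kernel matrix and any separable convex loss, the fixed-point method and essentially cyclic coordinate descent have trajectories of finite length. Their predictors converge at the sharp rate $o(1/k)$. The constant $\chi$ can be large, so the gain over the $k^{-1/2}$ bounds may appear only after many iterations.

We leave two questions open. The first is whether the constant in (3) can be made polynomial. The second is whether the coefficients, and not only the predictors, converge under every order allowed in Theorem 4.

## Appendix A

We use the following standard facts; for those on convexity, see [22].

**Conjugates and resolvents.** For a closed proper convex $f$, we have $f^{**}=f$, and $p\in\partial f(z)$ if and only if $z\in\partial f^*(p)$. The resolvent $J_\alpha$ is single-valued and non-expansive, and $p=J_\alpha(v)$ if and only if $p\in\partial f((v-p)/\alpha)$.

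**Functions of one variable.** If $\phi$ is closed, proper and convex on $\mathbb R$, then $(s-s')(x-x')\ge0$ whenever $s\in\partial\phi(x)$ and $s'\in\partial\phi(x')$. Also, $\phi(x)-\phi(x')=\int_{x'}^x\phi'$ for $x,x'\in\operatorname{dom}\phi$.

**Carathéodory's theorem for cones.** A non-zero non-negative combination of finitely many vectors is a positive combination of a linearly independent subfamily.

**Monotone series.** If $e_0\ge e_1\ge\dots\ge0$ is summable, then $(k+1)e_k\le\sum_je_j$ and $ke_k\to0$.

## Appendix B

Let $f$ be separable. Fix $c^*\in\Gamma$, nearest to $c^0$ when an initial point is given. Put $z^*=\mathbf Kc^*$, $u=c-c^*$ and

$$
\phi_i(x):=f_i^*(-c_i^*-x)-f_i^*(-c_i^*)+z_i^*x,\qquad \Phi(u):=\sum_i\phi_i(u_i).
$$

Each $\phi_i$ is closed and convex, and

$$
s_i\in\partial\phi_i(u_i)\iff-c_i\in\partial f_i(z_i^*-s_i). \tag{5}
$$

In particular $0\in\partial\phi_i(0)$. Thus $\phi_i\ge\phi_i(0)=0$, and $s_iu_i\ge0$ whenever $s_i\in\partial\phi_i(u_i)$. Furthermore,

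$$
E(u):=D(c)-\min D=\tfrac12\|u\|_{\mathbf K}^2+\Phi(u),\qquad \|g_c-g^*\|_{\mathcal H}=\|u\|_{\mathbf K}.
$$

**Lemma 1.** *If $u_i(r-\mathbf Ku)_i\ge0$ for all $i$, then $\|u\|_{\mathbf K}\le\chi\|r\|_2$.*

*Proof.* We use the Carathéodory reduction familiar from proofs of Hoffman's bound. Assume $g_u\ne0$, and apply Carathéodory's theorem to the vectors $\operatorname{sign}(u_i)K_{x_i}$ with $u_i\ne0$. We obtain $\tilde u$, supported on a set $B$, such that $g_{\tilde u}=g_u$, $\mathbf K_{BB}$ is non-singular, and $\tilde u_iu_i>0$ on $B$. Then $\tilde u^T(r-\mathbf Ku)\ge0$ and $\|\tilde u\|_2\le\chi\|u\|_{\mathbf K}$. Hence
$$
\|u\|_{\mathbf K}^2=\tilde u^T\mathbf Ku\le\tilde u^Tr\le\chi\|u\|_{\mathbf K}\|r\|_2.\qquad\square
$$

The next three lemmas concern a sequence $(v^m)_{m\ge0}$ for which $E_m:=E(v^m)$ is finite and non-increasing. Put $a_m:=\sqrt{E_{m-1}-E_m}$ for $m\ge1$, so that $a_m\to0$. For a constant $b\ge1$, consider the following conditions, for $m\ge1$:

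- **(A)** $\|v^m\|_{\mathbf K}\le ba_m$, and there is $s^m\in\partial\Phi(v^m)$ with $\|s^m\|_\infty\le ba_m$.
- **(B)** $\|v^m-v^{m-1}\|_1\le ba_m$.

They are versions of the relative error and sufficient decrease conditions of [13].

**Lemma 2.** *If (A) holds and $\|v^m\|_\infty\le\rho$ for all $m$, then $\sum_ma_m\le b(3\sqrt{E_0}+2\ell\rho)$.*

*Proof.* Assume $E_0>0$ and fix $N$. For $\lambda>0$, let $m(\lambda)$ be the first $m\ge1$ with $a_m\le\lambda$. Let $Q(\lambda)$ be the sum of $a_m^2$ over those $m\le N$ with $a_m\le\lambda$. Then
$$
\sum_{m=1}^Na_m=\int_0^\infty Q(\lambda)\,\frac{d\lambda}{\lambda^2}.
$$
If $m(\lambda)\ge N$, then $Q(\lambda)\le\lambda^2$. Otherwise,
$$
Q(\lambda)\le\lambda^2+E_{m(\lambda)}\le(1+b^2/2)\lambda^2+\Phi(v^{m(\lambda)}).
$$
Use these bounds for $\lambda\le\sqrt{E_0}/b$, and use $Q\le E_0$ for larger $\lambda$. This gives

$$
\sum_{m=1}^Na_m\le3b\sqrt{E_0}+\int_{\{\lambda:\,m(\lambda)<N\}}\Phi(v^{m(\lambda)})\,\frac{d\lambda}{\lambda^2}. \tag{6}
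$$

Now define
$$
H_i(\rho,\mu):=\int_{[-\rho,\rho]\cap\operatorname{dom}\phi_i}|\phi_i'(t)|\,\mathbf 1\{|\phi_i'(t)|\le\mu\}\,dt .
$$
If $s\in\partial\phi_i(x)$, then $|\phi_i'|\le|s|$ almost everywhere between $0$ and $x$. Therefore

$$
\phi_i(x)\le H_i(\rho,\mu)\quad\text{if } |x|\le\rho\text{ and }\partial\phi_i(x)\cap[-\mu,\mu]\ne\emptyset. \tag{7}
$$

For $p,\theta>0$ we have $\int_{p/\theta}^\infty p\lambda^{-2}d\lambda=\theta$. By Tonelli's theorem,

$$
\int_0^\infty H_i(\rho,\theta\lambda)\,\frac{d\lambda}{\lambda^2}\le2\theta\rho. \tag{8}
$$

Since $\|s^{m(\lambda)}\|_\infty\le b\lambda$, the integral in (6) is at most $2\ell b\rho$. $\square$

The following lemma removes the need for a bound $\rho$ known in advance.

**Lemma 3.** *If (A) and (B) hold, then*
$$
\sum_ma_m\le(44\ell^2b^6)^{2\ell+1}\big(\sqrt{E_0}+\|v^0\|_1\big).
$$

*Proof.* Put $S_0=\sqrt{E_0}+\|v^0\|_1$ and $S_m=S_0+a_1+\dots+a_m$. By (B), $\|v^m\|_1\le bS_m$. By convexity and (A),

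$$
E_m\le\tfrac12b^2a_m^2+\langle s^m,v^m\rangle\le2b^2a_mS_m. \tag{9}
$$

Call $m\ge1$ a *record* if $a_m<a_j$ for all $1\le j<m$. Every $m(\lambda)$ is a record. Let $\varepsilon=1/(4\ell b)$. A pair $(i,\sigma)$, with $\sigma=\pm1$, is *active* at a record $m$ if $\sigma s_i^m>\varepsilon a_m$. In that case $\sigma v_i^m\ge0$.

We claim that, if $(i,\sigma)$ is active at two records $n\le m$, then

$$
|v_i^m|\le9\ell b^5S_n. \tag{10}
$$

This is clear if $\sigma v_i^m\le\sigma v_i^n$. Otherwise, monotonicity of $\partial\phi_i$ gives
$$
ba_m\ge\sigma s_i^m\ge\sigma s_i^n>\varepsilon a_n.
$$
Since $m$ is a record, (9) yields
$$
a_m(S_m-S_n)\le\sum_{j=n+1}^ma_j^2\le E_n\le2b^2a_nS_n.
$$
Hence $S_m\le(1+2b^3/\varepsilon)S_n\le9\ell b^4S_n$, and (10) follows.

Let $n_1<\dots<n_p$ be the records at which some pair is active for the first time, so that $p\le2\ell$. Put $n_0=0$ and $n_{p+1}=\infty$. Take an integer $N$ with $n_q<N\le n_{q+1}$, and let $m=m(\lambda)<N$. For each $i$ there are two cases:

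- Neither of the pairs $(i,\pm1)$ is active at $m$. Then $|s_i^m|\le\varepsilon\lambda$ and $|v_i^m|\le bS_N$.
- One of them is active at $m$. It was first active no later than $n_q$, so $|v_i^m|\le9\ell b^5S_{n_q}$ by (10). Also $|s_i^m|\le b\lambda$.

By (7), in both cases
$$
\phi_i(v_i^m)\le H_i(bS_N,\varepsilon\lambda)+H_i(9\ell b^5S_{n_q},b\lambda).
$$
Inserting this in (6) and using (8), we obtain
$$
S_N\le(1+3b)S_0+\tfrac12S_N+18\ell^2b^6S_{n_q}.
$$
Thus $S_N\le44\ell^2b^6S_{n_q}$. Applying this for $q=0,\dots,p$ proves the lemma. $\square$

To control the last iterate, we show that $a_m$ is non-increasing up to a constant factor.

**Lemma 4.** *If (A) and (B) hold for $m\le N$, then $a_N\le(5\ell b^4)^{2\ell+1}a_n$ for $1\le n\le N$.*

*Proof.* If $a_n=0$, then (A) gives $E_n=0$, and so $a_N=0$. Assume $a_n>0$, put $\Lambda=5\ell b^4$, and suppose that $a_N>\Lambda^{2\ell+1}a_n$.

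For $q=0,\dots,2\ell$, let $\lambda_q=\Lambda^qa_n$, and let $m_q$ be the last $m\in[n,N]$ with $a_m\le\lambda_q$. Then $m_0\le\dots\le m_{2\ell}<N$. Put $L_q=\sum_{m_q<j\le N}a_j$. We have

$$
L_q\ge a_N\ge b^2\lambda_q,\qquad\|s^{m_q}\|_\infty\le b\lambda_q,\qquad\|v^{m_q}-v^N\|_1\le bL_q. \tag{11}
$$

Also $\|v^{m_q}\|_{\mathbf K}^2\le b^2\lambda_q^2\le\lambda_qL_q$. Since $a_j>\lambda_q$ for $m_q<j\le N$, and $\Phi$ is convex,

$$
\lambda_qL_q\le E_{m_q}-E_N\le\tfrac12\lambda_qL_q+\langle s^{m_q},v^{m_q}-v^N\rangle\le2b^2\lambda_qL_q. \tag{12}
$$

Some coordinate $i$ therefore contributes at least $\lambda_qL_q/(2\ell)$ to the inner product. By (11), there is a sign $\sigma$ such that

$$
\sigma s_i^{m_q}\ge\frac{\lambda_q}{2\ell b},\qquad\sigma(v_i^{m_q}-v_i^N)\ge\frac{L_q}{2\ell b}. \tag{13}
$$

There are $2\ell+1$ values of $q$ and only $2\ell$ pairs $(i,\sigma)$. Hence the same pair occurs for some $q<q'$. From (12),
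$$
\lambda_{q'}L_{q'}\le E_{m_{q'}}-E_N\le E_{m_q}-E_N\le2b^2\lambda_qL_q,
$$
so $L_{q'}\le2b^2L_q/\Lambda$. Together with (11) and (13), this gives
$$
\sigma(v_i^{m_{q'}}-v_i^N)\le bL_{q'}<\frac{L_q}{2\ell b}\le\sigma(v_i^{m_q}-v_i^N).
$$
On the other hand,
$$
\sigma s_i^{m_{q'}}\ge\frac{\Lambda\lambda_q}{2\ell b}>b\lambda_q\ge\sigma s_i^{m_q}.
$$
So $\sigma v_i$ strictly decreases from $m_q$ to $m_{q'}$, while $\sigma s_i$ strictly increases. This contradicts the monotonicity of $\partial\phi_i$. $\square$

The last lemma concerns coordinate descent, with $k_{ii}=1$. In this case $|(\mathbf Ku)_i|\le\|u\|_{\mathbf K}\le\|u\|_1$. Let $i$ be picked at iteration $k$, and put $h_k=u_i^{k+1}-u_i^k$. By (2) and (5),

$$
-(\mathbf Ku^{k+1})_i\in\partial\phi_i(u_i^{k+1}),\qquad E(u^k)\ge E(u^{k+1})+\tfrac12h_k^2. \tag{14}
$$

The inequality holds because $E$ is $1$-strongly convex along the coordinate line, on which $u^{k+1}$ is the minimizer. For products of linear projections, an estimate of the following type appears in [23].

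**Lemma 5.** *For any choice of indices and any $p\le q$,*
$$
\|u^q-u^p\|_{\mathbf K}\le\min\{\sqrt{q-p},\,(2+2\chi\sqrt\ell)^\ell\}\,\eta,\qquad\eta^2:=\sum_{p\le k<q}h_k^2.
$$

*Proof.* The first bound follows from the Cauchy–Schwarz inequality. For the second, let $M_0=0$ and $M_n=1+(1+2\chi\sqrt\ell)M_{n-1}$, so that $M_n\le(2+2\chi\sqrt\ell)^n$. We show by induction that the constant $M_n$ is valid when at most $n$ distinct indices are picked in $[p,q)$. The case $n=0$ is trivial.

Suppose that the set $B$ of these indices has exactly $n$ elements. Let $p'\le q$ be the least integer such that all of $B$ is picked in $[p,p')$. Only $n-1$ indices are picked in $[p,p'-1)$, so
$$
\|u^{p'}-u^p\|_{\mathbf K}\le(M_{n-1}+1)\eta.
$$

For $t\in\{p',q\}$ and $i\in B$, let $\tau-1$ be the last iteration in $[p,t)$ at which $i$ is picked. Put $r_i^t=(\mathbf K(u^t-u^\tau))_i$, and put $r_i^t=0$ for $i\notin B$. The index $i$ is not picked in $[\tau,t)$. Hence $|r_i^t|\le M_{n-1}\eta$, and $(r^t-\mathbf Ku^t)_i\in\partial\phi_i(u_i^t)$ by (14).

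The vector $u^q-u^{p'}$ is supported on $B$. By monotonicity of the $\partial\phi_i$, Lemma 1 applies to it with $r=r^q-r^{p'}$. Thus
$$
\|u^q-u^{p'}\|_{\mathbf K}\le2\chi\sqrt\ell\,M_{n-1}\eta.
$$
Adding the two estimates completes the induction. $\square$

**Proof of Theorem 1.** By (5), $r-\mathbf Ku\in\partial\Phi(u)$, so Lemma 1 gives the bound.

For sharpness, let $B$ attain the maximum in Definition 1. Take $f_i(z)=|z|$ for $i\in B$ and $f_i=0$ otherwise, so that $g^*=0$. Let $c$ be a unit eigenvector of $\mathbf K_{BB}$ for the eigenvalue $\chi^{-2}$, extended by zeros, and let $r=\chi^{-2}c$. Then $-c\in\partial f(\mathbf Kc-r)$ and $\|g_c\|_{\mathcal H}=\chi^{-1}=\chi\|r\|_2$. $\square$

**Proof of Theorem 2.** Put $\delta_k=\|c^k-c^{k-1}\|_2$ and $\gamma=1-\alpha\|\mathbf K\|_2/2$. Since $\|\mathbf I-\alpha\mathbf K\|_2\le1$, the map in (1) is non-expansive, and it fixes $c^*$. Hence $\delta_k$ is non-increasing and $\|u^k\|_2\le d_0$.

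By the description of $J_\alpha$ in Appendix A, $-c^k\in\partial f(\mathbf Kc^k-r^k)$ for $k\ge1$, where
$$
r^k:=(\mathbf K-\alpha^{-1}\mathbf I)(c^k-c^{k-1}),\qquad\|r^k\|_2\le\delta_k/\alpha.
$$
Theorem 1 now gives

$$
\sup_{j\ge k}\|u^j\|_{\mathbf K}\le\chi\delta_k/\alpha. \tag{15}
$$

We bound $\delta_k$ by the standard argument. By (5), $r^k\in\partial E(u^k)$. Therefore $E(u^k)\le\delta_kd_0/\alpha$, and
$$
E(u^{k-1})-E(u^k)\ge\langle r^k,u^{k-1}-u^k\rangle+\tfrac12\|u^{k-1}-u^k\|_{\mathbf K}^2\ge\gamma\delta_k^2/\alpha .
$$
It follows that $\gamma(k-n)\delta_k^2\le\delta_nd_0$ for $1\le n<k$. For $k\ge2$ and $n=\lfloor k/2\rfloor$ we have $k^2\le\frac92n(k-n)$, so
$$
(k\delta_k)^2\le\frac{9d_0}{2\gamma}\,n\delta_n.
$$
Since $\delta_1\le2d_0$, induction yields $k\delta_k\le9d_0/(2\gamma)$. With (15), this is the stated bound.

Finally, let $v^m=u^{m+1}$ and $s^m=r^{m+1}-\mathbf Kv^m$. Since $\delta_{m+1}\le\sqrt{\alpha/\gamma}\,a_m$, condition (A) holds for some $b$. Lemma 2 gives $\sum_k\delta_k<\infty$, and the remaining claims follow from (15). $\square$

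We prove Theorem 4 before Theorem 3, which builds on it.

**Proof of Theorem 4.** Let $v^m=u^{t_{m+1}}$. By (14), $E(u^k)$ is finite and non-increasing for $k\ge t_1$. Thus $E_0=\Delta$, and $\|u^k\|_\infty\le\rho$ for $k\ge t_1$. For $m\ge1$,

$$
\sum_{t_m\le k<t_{m+1}}h_k^2\le2a_m^2. \tag{16}
$$

By Lemma 5, $\|u^q-u^p\|_{\mathbf K}\le\sqrt2Ma_m$ for all $p,q\in[t_m,t_{m+1}]$.

Let $\tau_i-1$ be the last iteration of the $m$-th macro-iteration at which $i$ is picked, and put $s_i^m=-(\mathbf Ku^{\tau_i})_i$. Then $s^m\in\partial\Phi(v^m)$, and each entry of $r=\mathbf Kv^m+s^m$ has modulus at most $\sqrt2Ma_m$. Lemma 1 gives $\|v^m\|_{\mathbf K}\le\chi\sqrt{2\ell}\,Ma_m$. Consequently,

$$
\max_{t_m\le k\le t_{m+1}}\|u^k\|_{\mathbf K}\le\sqrt2M(1+\chi\sqrt\ell)\,a_m\le ba_m,\qquad b:=\sqrt{8\ell}\,\chi M. \tag{17}
$$

Since $|s_i^m|\le\|u^{\tau_i}\|_{\mathbf K}$, condition (A) holds. Lemma 2 and (17) prove (4).

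In particular $g^k\to g^*$, and so $F(c^k)\to\min F$. Also $E_m\le\frac12b^2a_m^2+\ell b\rho\,a_m\to0$. Since $E$ is lower semicontinuous, all cluster points of $c^k$ belong to $\Gamma$. $\square$

**Proof of Theorem 3.** Keep the notation of the previous proof. Each macro-iteration has at most $T$ iterations, so (A) and (17) hold with $b=\chi\sqrt{8\ell T}$. By (16),

$$
P_m:=\sum_{t_m\le k<t_{m+1}}|h_k|\le\sqrt{2(t_{m+1}-t_m)}\;a_m,\qquad m\ge1. \tag{18}
$$

Thus $P_m\le ba_m$, and (B) holds as well.

We first bound the initial macro-iteration. By (14), $u_i^{k+1}(\mathbf Ku^{k+1})_i\le0$. Since $|k_{ij}|\le1$, this implies $|u_i^{k+1}|\le\sum_{j\ne i}|u_j^k|$. Each iteration therefore at most doubles $\|u\|_1$, and
$$
\|u^k\|_1\le R:=2^T\sqrt\ell\,d_0,\qquad k\le t_1.
$$
By (14), $\Phi$ has a subgradient at $v^0$ of maximum norm at most $R$. Hence $E_0\le\frac32R^2$ and $\sqrt{E_0}+\|v^0\|_1\le3R$.

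Put $C_1=(44\ell^2b^6)^{2\ell+1}$ and $C_2=(5\ell b^4)^{2\ell+1}$. Lemmas 3 and 4 give

$$
\sum_{m\ge1}a_m\le3C_1R,\qquad\sup_{j\ge m}a_j\le C_2a_m. \tag{19}
$$

The first sum in (3) is therefore at most $2TR+3bC_1R$. So $c^k$ converges, and its limit belongs to $\Gamma$ by Theorem 4.

By (17) and (19), $\sup_{j\ge k}\|u^j\|_{\mathbf K}$ is at most $bC_2a_m$ when $t_m\le k<t_{m+1}$ and $m\ge1$. It is at most $R+bC_2a_1$ when $k<t_1$. The second sum in (3) is therefore at most $TR(1+6bC_1C_2)$. This proves (3).

The rates for $g^k$ follow from the fact on monotone series. Since $f$ is locally Lipschitz,
$$
F(c^k)-\min F=O(\|g^k-g^*\|_{\mathcal H})=o(1/k).
$$
By (19), $a_m=o(1/m)$, so (9) gives $E_m=o(1/m)$. As $t_m\le mT$, we get $E(u^k)=o(1/k)$. The duality gap equals $F(c^k)-\min F+E(u^k)$, which completes the proof. $\square$

**Proof of Corollary 1.** The lengths $T_m=t_{m+1}-t_m$ are independent and identically distributed, with exponential tails. Each $T_m$ is independent of the indices picked before $t_m$. Almost surely, the proof of Theorem 4 applies with the deterministic constant $b=\sqrt{8\ell}\,\chi(2+2\chi\sqrt\ell)^\ell$. By Lemma 2, $\sum_ma_m$ is bounded by a finite number determined by the initial macro-iteration.

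Inequality (18) uses only (16), so it remains valid. For $m\ge2$, convexity and (A) give
$$
a_m^2\le\|\mathbf Kv^{m-1}+s^{m-1}\|_\infty P_m\le2ba_{m-1}P_m.
$$
Combined with (18), this yields $P_m\le4bT_ma_{m-1}$. Conditionally on the initial macro-iteration, $\sum_{m\ge2}P_m$ therefore has finite expectation. Hence the length is almost surely finite.

Almost surely, $\max_{m\le N}T_m=O(\log N)$ by the Borel–Cantelli lemma, and $t_N/N\to\mathbb E T_0$. By (18), conditions (A) and (B) hold for $m\le N$ with a constant $O(\sqrt{\log N})$. Averaging the bound of Lemma 4 over $n\le N$ gives $a_N=O((\log N)^{4\ell+2}/N)$. The rate follows from (17). $\square$

**Proof of Theorem 5.** Put $p_m=\sum_{j>m}e_j$ and $c^0=(0,p_0)$. Let $\psi$ be an even closed convex function with bounded domain, with $\psi(0)=0$ and $\psi>0$ elsewhere. Take $f_1(z)=p_0|z|$ and $f_2=\psi^*$. Both are non-negative and Lipschitz, and vanish at $0$. We have
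$$
D(c)=\tfrac12(c_1+c_2)^2+\psi(c_2)\quad\text{if }|c_1|\le p_0,
$$
and $D(c)=+\infty$ otherwise. Hence $\Gamma=\{0\}$, $d_0=p_0$ and $\min F=0$. Moreover, $\|g_c\|_{\mathcal H}=|c_1+c_2|$ and $F(c)\ge p_0|c_1+c_2|$. It remains to choose $\psi$.

For part 1, let $\psi$ have domain $[-p_0,p_0]$ and slope $e_m$ on $[p_m,p_{m-1}]$. It is convex because $e_m$ is non-increasing. The update of the first coordinate sets $c_1=-c_2$. The update of the second solves $-(c_1+c_2)\in\partial\psi(c_2)$. Since $p_{m-1}-p_m=e_m\in\partial\psi(p_m)$, induction gives $c^{2m}=(-p_{m-1},p_m)$. The error is $e_m$.

For part 2, put $y_m=p_{m-1}/2-e_m$. Then $y_m-y_{m+1}=e_{m+1}-e_m/2>0$, so $y_m$ decreases to $0$. Let $\psi$ have domain $[-y_1,y_1]$ and slope $2e_m$ on $[y_{m+1},y_m]$.

Write $q=(c_2-c_1)/2$, so that $c-\frac12\mathbf Kc=(-q,q)$. If $|q|\le p_0$, iteration (1) maps $c$ to $(-q,y)$, where $q\in y+\frac12\partial\psi(y)$. For $q=p_{m-1}/2$ the solution is $y=y_m$, and the next value of $q$ is $p_m/2$. By induction, $c^m=(-p_{m-1}/2,\,y_m)$. The error is again $e_m$. $\square$
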